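# The Least State-Dependent Transformation for Aided Inertial Navigation: Bounds, Design and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformation of the error-state can serve two purposes in an extended Kalman filter: it can make the unobservable subspace constant (matching), and it can remove the state from the propagation Jacobian. We ask how much state dependence must remain, and how much of it is due to matching. We answer both questions for the standard discrete-time inertial model with unrestricted inputs, over all $C^1$ transformations of the estimate and time. Dependence is measured by the number of state directions to which the transition matrices over eight or more samples are sensitive.

When both sensor biases are estimated, all six bias directions remain under every transformation. If the biases are observable and a constant-rank condition holds, matching forces one further dependence: on the body-frame subspace of unobservable motions that leave the map fixed. An explicit local design depends on nothing else. For visual-inertial navigation with $m$ landmarks, the matched minimum is 12 when $m=1$ and 6 once two landmarks are not on a common vertical. The transformation of Hao, Tian and He has $15+3m$. For $M$ cooperating inertial robots without a map, matching raises the minimum from $6M$ to $13M-3$.

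## I. Introduction

An extended Kalman filter (EKF) evaluates its Jacobians at estimates. In a partially observable system, this can make unobservable directions appear observable. Hao, Tian and He [1] address the problem by multiplying the error-state by an invertible matrix $T(x)$, and they give two ways to choose it. The first makes the unobservable subspace constant. The second makes the propagation Jacobian constant, which also simplifies covariance propagation.

The second design is described in [1] as generally available and is used for two planar applications. For visual-inertial navigation (VINS), only the first is used, and the resulting propagation Jacobian contains the attitude, velocity, position and every landmark. One would like to know how close VINS can come to the second design, and whether the first design stands in the way.

Trying candidate transformations cannot settle this, because a state variable that disappears from one block of the Jacobian may reappear in another. We instead compare input sequences that join the same two states. The unknown transformation cancels from such a comparison, which gives bounds valid for all transformations.

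The contributions are the following. They concern model (1) below and the dependence rank of Definition 1.

- If any estimated bias has a gyroscope component, no transformation removes any estimated bias direction (Theorem 1). If only accelerometer biases are estimated, all state dependence can be removed, but under gravity this requires explicit dependence on time (Theorem 2).
- For six observable biases and any aiding sensors satisfying a constant-rank condition, we identify the further dependence that matching forces (Theorem 3). We give a local design that attains the bound (Theorem 4).
- For VINS with two landmarks not on a common vertical, we give a closed-form matched transformation whose propagation depends only on the inputs and biases. We also compute the exact cost of matching in single-landmark navigation and in cooperative inertial localization.

Section II reviews earlier work. Section III gives the lower bounds and Section IV the design. Sections V–VII treat the applications, and Sections VIII and IX discuss the results. The longer proofs are in the Appendix.

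## II. Related Work

### A. Transformation-Based Estimators

Matching by a linear transformation is developed in [1] and by Song, Zhao and Huang [2]. Tian, He and Hao [3] show that equivariant filters for the same system differ, to first order, by such transformations. They handle the dense Jacobians of a matched filter by computing in auxiliary coordinates. In [4], they correct individual estimation steps instead. These works construct filters, whereas our bounds apply to every $T$.

### B. Matrix Lie Group-Based Estimators

Bias-free inertial navigation is group-affine and has state-independent error propagation [5]. The two-frames group [6] and the symmetries compared in [7] improve the treatment of biases but retain some state dependence.

It is commonly stated that no group structure makes the biased model group-affine [8]. General obstructions are known in terms of Lie algebras [9] and connections [10], and they concern whether an exact structure exists. We know of no earlier result that determines the least dependence when it does not exist, or the part of that dependence due to matching.

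### C. Anchoring and Preintegration

Our design subtracts from the navigation error a rigid motion read from the map error. This is the linearized change of gauge, or S-transformation, of geodesy and bundle adjustment [11], and it is related to anchored landmarks [12]. What is new is its optimality. The proofs use the preintegration formulas of [13]. One test input uses Prouhet's classical device of two sets with equal sums and unequal sums of squares.

## III. State Dependence Analysis

### A. Problem Statement

The state is $x=(R,v,p,b,\ell)$. We call $(R,v,p)\in SO(3)\times\mathbb R^6$ the *pose*. The bias $b=(b_g,b_a)$ ranges over a linear subspace $\mathbb B\subseteq\mathbb R^6$. The vector $\ell$ collects static parameters, such as landmarks, and may be absent.

Choose the time unit so that the sampling period is one. For readings $(u_g,u_a)\in\mathbb R^6$, put $\omega=u_g-b_g$ and $\alpha=u_a-b_a$. The noise-free model [13] is

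$$
R^+=R\,\mathrm{Exp}(\omega),\qquad v^+=v+g+R\alpha,\qquad p^+=p+v+\tfrac12(g+R\alpha), \tag{1}
$$

with $b$ and $\ell$ constant and $g$ parallel to the vertical $e_3$.

Error conventions differ by transformations, so we may start from any one of them. We use $e=(\sigma,\delta b,\delta\ell)$, where $\sigma=(\theta,\nu,\rho)$ is the body-frame pose error:

$$
\delta R=R[\theta]_\times,\qquad \delta v=R\nu,\qquad \delta p=R\rho .
$$

Let $\mathcal P=\{\delta b=0,\ \delta\ell=0\}\cong\mathbb R^9$ be the space of pose errors. With $Q=\mathrm{Exp}(\omega)$ and $J(\omega)=\int_0^1\mathrm{Exp}(t\omega)\,dt$, linearization gives

$$
\begin{aligned}
\theta^+&=Q^\top(\theta-J(\omega)\delta b_g),\\
\nu^+&=Q^\top(\nu-\alpha\times\theta-\delta b_a),\\
\rho^+&=Q^\top(\rho+\nu-\tfrac12\alpha\times\theta-\tfrac12\delta b_a).
\end{aligned}\tag{2}
$$

We abbreviate this as $\sigma^+=\Phi\sigma+\Psi\,\delta b$. The full Jacobian $F$ depends on the state only through $b$.

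A *word* $w$ is a sequence of $L$ readings. Let $f_w$ be the corresponding $L$-step map and $F_w$ its Jacobian. A *transformation* is a family of invertible $C^1$ matrix functions $T_k(x)$ on open sets of states. Counting time from the current sample, the transformed transition matrix is

$$
\bar F_w(x)=T_L(f_w(x))\,F_w(x)\,T_0(x)^{-1}. \tag{3}
$$

This is the matrix that T-EKF 1 of [1] applies between two updates. We fix any $L\ge8$. The VINS simulations of [1] have $L=20$.

The *coasting word* $o$ has $\omega=\alpha=0$ at the bias of $x$. We always assume that $T_L$ is defined at $y=f_o(x)$, and we consider all words whose end state lies in its domain.

**Definition 1.** The *insensitive subspace* of $T$ at $x$ is

$$
\mathcal K_T(x)=\{d:\ \partial_d\bar F_w(x)=0\text{ for all words }w\},
$$

where $\partial_d$ is the derivative in the state direction $d$ at fixed readings. Its codimension $r_T(x)$ is the *dependence rank*.

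A state-independent Jacobian has rank zero. Three questions arise.

- **Q1:** Which biases can a transformation remove?
- **Q2:** What further dependence does matching force?
- **Q3:** Can all remaining dependence be removed at once?

### B. Two Tests

Write $\Gamma_k(x,d)=T_k(x)^{-1}\partial_dT_k(x)$. The following lemma holds for any smooth invertible discrete-time system.

**Lemma 1.** *Let $w,w'$ be words with $f_w(x)=f_{w'}(x)=y$.*

*(a) If $F_w(x)=F_{w'}(x)$, then*

$$
\partial_d\bar F_w-\partial_d\bar F_{w'}=T_L(y)\,(\partial_dF_w-\partial_dF_{w'})\,T_0(x)^{-1}.
$$

*(b) If $d\in\mathcal K_T(x)$, $F_wd=F_{w'}d$ and $\partial_dF_w=\partial_dF_{w'}=0$, then $\Gamma_0(x,d)$ commutes with $F_{w'}^{-1}F_w$.*

*Proof.* Differentiating (3) gives

$$
T_L(y)^{-1}(\partial_d\bar F_w)\,T_0(x)=\Gamma_L(y,F_wd)F_w+\partial_dF_w-F_w\Gamma_0(x,d). \tag{4}
$$

In case (a), the first and last terms on the right are the same for both words. In case (b), (4) gives

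$$
F_w\Gamma_0F_w^{-1}=\Gamma_L(y,F_wd)=F_{w'}\Gamma_0F_{w'}^{-1}.\qquad\blacksquare
$$

Part (a) also applies to the change from our error convention to coordinate differentials. Under its hypothesis, $(\partial_dF_w-\partial_dF_{w'})d'$ is therefore the difference of the Hessians of $f_w$ and $f_{w'}$ on $(d,d')$, computed in any charts.

### C. Dependence Forced by the Biases

**Theorem 1.** *Suppose that some vector of $\mathbb B$ has a nonzero gyroscope component. For every transformation and every state, each $d\in\mathcal K_T(x)$ has zero bias component. Hence $r_T(x)\ge\dim\mathbb B$, and the body-frame error attains this bound.*

*Proof.* See Appendix B.

In particular, estimating the gyroscope bias on a single axis makes every estimated accelerometer bias irremovable. Without a gyroscope bias, the answer changes.

**Theorem 2.** *Suppose that $\{0\}\ne\mathbb B\subseteq\{0\}\times\mathbb R^3$.*

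*(a) The time-varying transformation that replaces $\nu$ and $\rho$ by*

$$
\nu+\big(R^\top(v-kg)\big)\times\theta,\qquad \rho+\big(R^\top(p-\tfrac12k^2g)\big)\times\theta
$$

*makes the one-step Jacobian a function of the gyroscope reading alone.*

*(b) If $g\neq0$, no time-invariant transformation $T(x)$ on the whole state space makes the one-step Jacobian state-independent.*

*Proof.* See Appendix C.

**Corollary 1.** *If $g\ne0$ and $\mathbb B\ne\{0\}$, no transformation $T(x)$ on the state space realizes the second design of [1] for (1). No Lie group structure on that space makes (1) group-affine.*

*Proof.* The first claim follows from Theorems 1 and 2(b). A group-affine step is an automorphism followed by a translation. Its right-invariant error has a state-independent Jacobian, which the same theorems exclude. $\blacksquare$

**Remark 1.** The obstruction is quantitative. For $\mathbb B=\mathbb R^6$, Appendix B gives two words with $|\alpha_k|\le3a$, for any $a>0$, such that at least one satisfies

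$$
\|\partial_d\bar F_w(x)\|\ \ge\ \frac{3a\,|d_g|}{\|T_L(y)^{-1}\|\,\|T_0(x)\|}. \tag{5}
$$

Here $d_g$ is the gyroscope-bias part of $d$. The derivatives of $T$ do not enter this bound.

### D. Dependence Forced by Matching

From now on, $\mathbb B=\mathbb R^6$. The aiding sensors enter only through their unobservable subspace $\mathcal N(x)$. A transformation is *matched* if $T_k(x)\mathcal N(x)$ does not depend on $x$.

**Assumption 1.** The subspaces $\mathcal N(x)$ have constant dimension, vary smoothly, and satisfy the following conditions.

1. $F\mathcal N(x)=\mathcal N(x^+)$ for every reading.
2. Vectors of $\mathcal N(x)$ have zero bias component.
3. The subspace $\mathcal S(x)=\mathcal N(x)\cap\mathcal P$ has constant dimension.

Directions that are unobservable for all inputs are forward invariant, so they satisfy the first condition when their dimension is constant. The second condition says that the biases are observable.

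The subspace $\mathcal S(x)$ consists of the unobservable motions that leave $\ell$ fixed, written in the body frame. Regard it as a point of a Grassmannian, and define

$$
\chi(x)=(b,\ \mathcal S(x)).
$$

**Theorem 3.** *Under Assumption 1, every matched transformation satisfies*

$$
\mathcal K_T(x)\subseteq\ker \mathrm D\chi(x),\qquad\text{and hence}\qquad r_T(x)\ge\operatorname{rank}\mathrm D\chi(x).
$$

*Proof.* See Appendix D.

## IV. Optimal Transformation Design

The next theorem answers Q3.

**Theorem 4.** *Under Assumption 1, for every state $x_0$ there is a smooth matched transformation on an open set containing $x_0$ and $f_o(x_0)$ with the following properties.*

*(a) Its propagation and noise Jacobians depend only on the readings and on $\chi(x)$.*

*(b) The static block of its propagation Jacobian is a decoupled identity and receives no noise.*

*Consequently $\mathcal K_T(x_0)=\ker\mathrm D\chi(x_0)$, and the least dependence rank of a matched transformation at $x_0$ is $\operatorname{rank}\mathrm D\chi(x_0)$.*

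*Proof.* **Structure of $\mathcal N$.** Introduce the right-invariant pose error

$$
\xi=W(x)\sigma=(R\theta,\ R\nu+v\times R\theta,\ R\rho+p\times R\theta).
$$

From (1) and (2), $\Phi=W(x^+)^{-1}AW(x)$, where $A$ is the constant map

$$
A(\xi_1,\xi_2,\xi_3)=(\xi_1,\ \xi_2+g\times\xi_1,\ \xi_3+\xi_2+\tfrac12g\times\xi_1).
$$

Let $\mathcal N^r(x)$ denote $\mathcal N(x)$ in the variables $(\xi,\delta\ell)$. Then $\mathcal N^r(x^+)=(A\oplus I)\mathcal N^r(x)$.

Any two poses can be joined in exactly two steps of (1). Thus $\mathcal N^r(x')=(A\oplus I)^2\mathcal N^r(x)$ for all $x,x'$ with the same $z=(b,\ell)$. It follows that $\mathcal N^r$ depends only on $z$. The one-step relation then shows that it is invariant under $A\oplus I$.

**Construction.** The projection $\mathcal M(z)$ of $\mathcal N^r(z)$ onto $\delta\ell$ has constant dimension. Near the value $z_0$ at $x_0$, choose smoothly

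- a linear map $\eta(z)$ such that $(\eta(z)\delta\ell,\delta\ell)\in\mathcal N^r(z)$ for all $\delta\ell\in\mathcal M(z)$;
- an invertible matrix $B(z)$ that maps $\mathcal M(z)$ to a fixed subspace $\mathcal M_0$.

Put $\mathcal S_0=\mathcal S(x_0)$, and choose $\mathcal U\subseteq\mathcal P$ complementary to both $\mathcal S_0$ and $\mathcal S(f_o(x_0))$. Each subspace $\mathcal S$ complementary to $\mathcal U$ is the graph of a linear map $G_{\mathcal S}:\mathcal S_0\to\mathcal U$. Define

$$
C(\mathcal S)(s+u)=s+u-G_{\mathcal S}s,\qquad s\in\mathcal S_0,\ u\in\mathcal U .
$$

Then $C(\mathcal S)\mathcal S=\mathcal S_0$. This step is the construction of [1, Theorem 4], applied to $\mathcal S$ with a normalized basis. Set

$$
\sigma'=\sigma-W(x)^{-1}A^k\eta(z)\,\delta\ell,\qquad
T_k(x)e=\big(C(\mathcal S(x))\sigma',\ \delta b,\ B(z)\delta\ell\big). \tag{6}
$$

**Matching.** By the invariance of $\mathcal N^r$, an error lies in $\mathcal N(x)$ exactly when $\sigma'\in\mathcal S(x)$, $\delta b=0$ and $\delta\ell\in\mathcal M(z)$. Hence $T_k\mathcal N=\mathcal S_0\oplus0\oplus\mathcal M_0$.

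**Propagation.** The factorization of $\Phi$ gives $\sigma'^+=\Phi\sigma'+\Psi\delta b$. Also $\mathcal S(x^+)=\Phi\mathcal S(x)$. Therefore

$$
\bar F=\begin{bmatrix}
C(\Phi\mathcal S)\,\Phi\,C(\mathcal S)^{-1}&C(\Phi\mathcal S)\Psi&0\\
0&I&0\\
0&0&I
\end{bmatrix}. \tag{7}
$$

Sensor noise enters the pose block through $C(\Phi\mathcal S)\Psi$, and bias noise enters the bias block through $I$. This proves (a) and (b).

Formula (7) also holds for words, with the $L$-step blocks in place of $\Phi$ and $\Psi$. Thus $\ker\mathrm D\chi\subseteq\mathcal K_T$, and Theorem 3 gives equality at $x_0$. $\blacksquare$

**Remark 2.** If $\mathcal N$ is generated by translations and rotations about the vertical, one can take $A\eta=\eta$. The design (6) is then time-invariant, as in [1].

## V. Application in Visual-Inertial Navigation

### A. Problem Statement

Let $\ell=(\ell_1,\dots,\ell_m)$ be landmark positions. As in [1], $\mathcal N$ is spanned by global translation and yaw. Suppose that two landmarks are not on a common vertical, and number them so that

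$$
r=e_3\times(\ell_2-\ell_1)\ne0 .
$$

No nonzero motion in $\mathcal N$ fixes both landmarks. Hence $\mathcal S=0$ and $\operatorname{rank}\mathrm D\chi=6$.

### B. Transformation Design

Read a yaw error from the map, and subtract the corresponding rigid motion:

$$
\begin{aligned}
\psi&=r^\top(\delta\ell_2-\delta\ell_1)/|r|^2,\\
\bar\theta&=\theta-\psi R^\top e_3,\\
\bar\nu&=\nu-\psi R^\top(e_3\times v),\\
\bar\rho&=\rho-R^\top\big(\delta\ell_1+\psi\,e_3\times(p-\ell_1)\big),\\
\lambda_i&=\delta\ell_i-\delta\ell_1-\psi\,e_3\times(\ell_i-\ell_1).
\end{aligned}\tag{8}
$$

Here $\lambda_1=0$ and $\lambda_2\perp r$. The transformed error consists of $\bar\theta,\bar\nu,\bar\rho,\delta b,\delta\ell_1,\psi$, the components of $\lambda_2$ along $e_3$ and $e_3\times r$, and $\lambda_3,\dots,\lambda_m$.

**Corollary 2.** *Transformation (8) is defined and matched wherever $r\ne0$. Its dependence rank is 6, the minimum over all transformations, matched or not. The VINS transformation of [1], applied to (1), has rank $15+3m$.*

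*Proof.* Formula (8) is (6) with $C=I$ and

$$
\eta\,\delta\ell=(\psi e_3,\ 0,\ \delta\ell_1-\psi e_3\times\ell_1).
$$

It maps $\mathcal N$ onto the coordinate space of $(\delta\ell_1,\psi)$. Its propagation is (2) on the inertial block and the identity on the map block. Theorem 1 gives optimality.

The transformation of [1] uses $\xi$, $\delta b$ and $\delta\ell_i+\ell_i\times R\theta$. For the coasting word, the pose and landmark blocks of its gyroscope-bias column are

$$
-L\,\big(R,\ [v_L]_\times R,\ [p_L]_\times R,\ [\ell_1]_\times R,\ \dots,\ [\ell_m]_\times R\big).
$$

An insensitive direction has zero bias part by Theorem 1. It must also leave these blocks unchanged to first order. Hence it fixes $R$, $v_L$, $p_L$ and all $\ell_i$, so it is zero. $\blacksquare$

The camera Jacobian remains sparse, because

$$
\delta\big(R^\top(\ell_i-p)\big)=R^\top\lambda_i-\bar\rho+\big(R^\top(\ell_i-p)\big)\times\bar\theta .
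$$

A propagation step changes only 15 rows and columns of the covariance and costs $O(m)$ operations. When used in T-EKF 1, (8) needs no auxiliary propagation coordinates and no covariance correction.

## VI. Application in Single-Landmark Navigation

Suppose that there is one landmark $\ell_1$. If it is estimated, take $\mathcal N$ as in Section V. If it is a known anchor, take $\mathcal N$ to be rotation about the vertical through it.

**Corollary 3.** *In both cases, the least dependence rank is 6 without matching and 12 with matching.*

*Proof.* Put $q=R^\top e_3$. The line $\mathcal S(x)$ is spanned by

$$
\big(q,\ q\times R^\top v,\ q\times R^\top(p-\ell_1)\big).
$$

This vector defines a submersion onto the six-dimensional manifold

$$
\{(q,s_1,s_2):\ |q|=1,\ s_1,s_2\perp q\}.
$$

Since $|q|=1$, that manifold immerses in projective space. Thus $\operatorname{rank}\mathrm D\chi=12$. Apply Theorems 1, 3 and 4. $\blacksquare$

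Matching therefore forces dependence on tilt, horizontal velocity and horizontal position relative to the landmark. A second estimated landmark off the vertical of the first removes all six of these directions.

## VII. Application in Cooperative Localization

Consider $M\ge1$ robots with independent inputs, each following (1) with six biases. There are no static parameters. Let $\mathcal N$ be spanned by common translation and common yaw, which relative measurements cannot detect. For $M=1$, this is the symmetry of navigation aided by body-frame velocity.

**Corollary 4.** *The least dependence rank is $6M$ without matching and $13M-3$ with matching.*

*Proof.* See Appendix E.

Without biases, the right-invariant error is matched and has the constant Jacobian $A$ for each robot. The biases are therefore responsible both for their own $6M$ directions and for the further $7M-3$.

| System | Least rank | Least rank with matching |
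|---|---|---|
| VINS, two landmarks not on a common vertical | $6$ | $6$ |
| One landmark | $6$ | $12$ |
| Body-frame velocity aiding | $6$ | $10$ |
| $M$ robots without a map | $6M$ | $13M-3$ |

## VIII. Discussion

### A. Connections

Any smooth, nonsingular error variable on this state space that is determined by the estimate and time linearizes to a transformation. The bounds thus cover invariant, robot-centric and anchored errors. Through T-EKF 2 of [1], any such filter can be implemented with body-frame propagation. The remaining dependence then appears in its correction factors.

### B. Advantages

The lower bounds hold at every fixed sampling period and need only one derivative of $T$. They identify the unavoidable directions as well as their number. For a new sensor suite satisfying Assumption 1, the optimum is found by computing $\mathcal N\cap\mathcal P$.

### C. Limitations

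The results concern propagation. Measurement Jacobians remain state-dependent, and we make no claim about statistical accuracy. Other integration schemes, and transformations that depend on past readings, are not covered.

The general design is local, although (8) holds for all poses. Formula (8) requires two reference landmarks to remain in the state, and it becomes ill-conditioned as $r\to0$.

The test words are perturbations of free fall. If $T$ is real-analytic on the whole state space, then $\partial_d\bar F_w$ is analytic in $w$. The rank bounds then hold with the readings restricted to any nonempty open set.

## IX. Conclusions and Future Work

For model (1) with six biases and under Assumption 1, a matched transformation must retain its dependence on the biases and on $\mathcal S(x)$. Locally, it need retain nothing else. In VINS with two suitable landmarks, matching therefore costs no additional dependence. Natural next steps are to include IMU scale and misalignment parameters and to evaluate (8) experimentally.

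## Appendix

### A. Test Words

Put $Q_k=\mathrm{Exp}(\omega_0)\cdots\mathrm{Exp}(\omega_{k-1})$ and

$$
\mu_0=\sum_{k<L}Q_k\alpha_k,\qquad \mu_1=\sum_{k<L}(k+\tfrac12)Q_k\alpha_k .
$$

Iterating (1) gives

$$
R_L=RQ_L,\qquad v_L=v+Lg+R\mu_0,\qquad p_L=p+Lv+\tfrac12L^2g+R(L\mu_0-\mu_1). \tag{9}
$$

A bias perturbation at fixed readings gives

$$
\delta\alpha_k=-\delta b_a,\qquad \delta Q_k=-[J_k\delta b_g]_\times Q_k,\qquad J_k=\sum_{j<k}Q_jJ(\omega_j). \tag{10}
$$

We specify two families of words by their values $(\omega_k,\alpha_k)$ at the bias of $x$. All unspecified values are zero.

- The *turn word* $t_S(\phi)$, for $S\subseteq\{1,3,5,7\}$, has $\omega_{k-1}=\phi$ and $\omega_k=-\phi$ for each $k\in S$.
- The *shake word* $s_j(c)$, for $j=2,3$, has $\alpha_k=(-1)^k\binom jk c$ for $0\le k\le j$.

**Lemma 2.** *Every test word $w$ ends at $y=f_o(x)$ and satisfies $F_w=F_o(I+Z_w)$, where $Z_w$ reads only $\delta b$ and takes values in $\mathcal P$. With $Q=\mathrm{Exp}(\phi)$ and $E=J(\phi)-I$,*

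$$
\begin{aligned}
Z_{t_S}e&=\sum_{k\in S}\big(-2E\,\delta b_g,\ -(Q-I)\delta b_a,\ (k+\tfrac12)(Q-I)\delta b_a\big),\\
Z_{s_2}e&=(0,\ 0,\ 2\,\delta b_g\times c),\qquad Z_{s_3}=0 .
\end{aligned}\tag{11}
$$

*The span of the $Z_w$ contains the operators*

$$
e\mapsto(M_1\delta b_g,\ M_2\delta b_a,\ M_3\delta b_a) \tag{12}
$$

*for all $3\times3$ matrices $M_1,M_2,M_3$.*

*Proof.* Each test word has $(Q_L,\mu_0,\mu_1)=(I,0,0)$. By (9), it acts on poses as $o$ does, with pose Jacobian $(\theta,\nu,\rho)\mapsto(\theta,\nu,\rho+L\nu)$. Hence $Z_we$ is the difference between the values of

$$
(-J_L\delta b_g,\ \delta\mu_0,\ -\delta\mu_1)
$$

for $w$ and for $o$.

For a shake word, $Q_k=I$ and $J_k=kI$. For a turn word, $Q_k=Q$ if $k\in S$, and $Q_k=I$ otherwise. Since $QJ(-\phi)=J(\phi)$, a turn word has

$$
J_k=kI+n_kE, \tag{13}
$$

where $n_k$ counts the rotating steps before time $k$. Substitution in (10) gives (11).

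Now let $\phi=\tau n$ with $|n|=1$. Then

$$
Q-I=\sin\tau\,[n]_\times+(1-\cos\tau)[n]_\times^2,\qquad
E=\frac{1-\cos\tau}{\tau}[n]_\times+\Big(1-\frac{\sin\tau}{\tau}\Big)[n]_\times^2 .
$$

The four scalar functions of $\tau$ are linearly independent. As $n$ varies, $[n]_\times$ and $[n]_\times^2$ span all $3\times3$ matrices.

The differences $Z_{t_{\{3\}}}-Z_{t_{\{1\}}}$ therefore span the operators $(0,0,M_3\delta b_a)$. Modulo these, $Z_{t_{\{1\}}}e=-(2E\delta b_g,(Q-I)\delta b_a,0)$. Separating the four functions gives the rest of (12). $\blacksquare$

### B. Proof of Theorem 1

Let $d\in\mathcal K_T(x)$ have bias part $(d_g,d_a)$. Suppose that two test words have the same $Z_w$. By Lemma 1(a) and (9), the Hessians of $\mu_0$ and $\mu_1$ with respect to $b$ must agree for the two words on $(d,d')$, for every $d'$.

**Gyroscope part.** Compare $s_3(c)$ with $o$, for which $Z_o=0$. Perturb the bias by $(\beta_g,\beta_a)$. The difference in $\mu_0$ is $(I-\mathrm{Exp}(-\beta_g))^3c=O(|\beta_g|^3)$. The difference in $\mu_1$ is

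$$
\sum_{k=0}^3(-1)^k\binom3k(k+\tfrac12)\,\mathrm{Exp}(-k\beta_g)\,c
=-3\,\beta_g\times(\beta_g\times c)+O(|\beta_g|^3).
$$

Taking $d'=d$ gives $d_g\times(d_g\times c)=0$ for all $c$. Thus $d_g=0$.

The same computation proves (5) for an arbitrary direction $d$ with $d_g\ne0$. Take $c\perp d_g$ with $|c|=a$, and let $d'$ be the unit gyroscope-bias direction along $d_g$. The Hessian difference then has norm $6a|d_g|$. Lemma 1(a) and the triangle inequality give (5).

**Accelerometer part.** By (11), $t_{\{1,7\}}(\phi)$ and $t_{\{3,5\}}(\phi)$ have the same $Z_w$. Choose a bias direction $d'\in\mathbb B$ with gyroscope part $h\ne0$. Since $d_g=0$, (10) shows that the Hessian of $\mu_1$ on $(d,d')$ is

$$
\sum_{k<L}(k+\tfrac12)\,(J_kh)\times(Q_kd_a).
$$

For $k=0,\dots,7$, the counts $n_k$ of the two words are

$$
(0,1,2,2,2,2,2,3)\quad\text{and}\quad(0,0,0,1,2,3,4,4),
$$

and they agree afterwards. Subtracting the second word from the first, the sum $\sum_{k\in S}k(k+\frac12)$ differs by $16$ and the sum $\sum_k(k+\frac12)n_k$ differs by $-16$.

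Use (13), with $E=\frac12[\phi]_\times+O(|\phi|^2)$ and $Q-I=[\phi]_\times+O(|\phi|^2)$. The term of the Hessian difference that is linear in $\phi$ is

$$
16\,h\times(\phi\times d_a)-8\,(\phi\times h)\times d_a
=24(h\cdot d_a)\phi-16(h\cdot\phi)d_a-8(\phi\cdot d_a)h .
$$

It must vanish for all $\phi$. A nonzero $\phi$ orthogonal to both $h$ and $d_a$ gives $h\cdot d_a=0$. Then $\phi=h$ gives $d_a=0$.

Finally, (2) depends on the state only through $b$, so the bound is attained. $\blacksquare$

### C. Proof of Theorem 2

**(a)** The new errors are the differentials of $\tilde v=R^\top(v-kg)$ and $\tilde p=R^\top(p-\frac12k^2g)$. By (1),

$$
\tilde v^+=Q^\top(\tilde v+u_a-b_a),\qquad \tilde p^+=Q^\top\big(\tilde p+\tilde v+\tfrac12(u_a-b_a)\big).
$$

These equations are affine in $(\tilde v,\tilde p,b_a)$. Also $Q=\mathrm{Exp}(u_g)$ and $\theta^+=Q^\top\theta$. This proves (a).

**(b)** Suppose that such a $T$ exists. Then the right side of (4) vanishes for all states, directions and word lengths, and $\Gamma$ has no time index. Let $\mathcal V=\{(0,\nu,\rho)\}\subset\mathcal P$.

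*Step 1.* Let $d\in\mathcal P$. By Lemmas 1(b) and 2, $\Gamma(x,d)$ commutes with $\varepsilon f^\top$ for every $\varepsilon\in\mathcal V$ and every covector $f$ that reads only $\delta b_a$. Hence there is a scalar $\lambda$ with $\Gamma(x,d)\varepsilon=\lambda\varepsilon$ and $f^\top\Gamma(x,d)=\lambda f^\top$ for all such $\varepsilon$ and $f$. So $\Gamma(x,d)$ is scalar on $\mathcal V$ and maps $\mathcal P$ into $\{\delta b=0\}$.

*Step 2.* Let $d\neq0$ be a pure bias direction, and let $\zeta\in\mathcal P$ have attitude part $\theta$. For a test word, write $F_oZ_wd=(0,\nu',\rho')$. Here $Q_L=I$ for every bias in $\mathbb B$, so (9) gives

$$
(\partial_dF_w-\partial_dF_o)\zeta=-(0,\ \nu'\times\theta,\ \rho'\times\theta).
$$

Subtracting (4) for $o$ from (4) for $w$ yields

$$
\Gamma(y,F_oZ_wd)\,F_o\zeta=(0,\ \nu'\times\theta,\ \rho'\times\theta)+F_oZ_w\Gamma(x,d)\zeta .
$$

This identity is linear in $Z_w$. By Lemma 2, it holds with $F_oZ_w$ replaced by $\varepsilon f^\top$, where $\varepsilon=(0,\nu',\rho')\in\mathcal V$ is arbitrary and $f^\top d=1$. The map $F_o$ is a bijection of $\mathcal P$ that preserves attitude parts. Therefore

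$$
\Gamma(y,\varepsilon)\zeta\ \in\ (0,\ \nu'\times\theta,\ \rho'\times\theta)+\mathbb R\varepsilon
\qquad(\varepsilon\in\mathcal V,\ \zeta\in\mathcal P). \tag{14}
$$

Every state is the end of a coasting word, so (14) holds at every $y$.

*Step 3.* Choose $y$ with $v=0$, and apply the hovering input $\omega=0$, $\alpha=-R^\top g\ne0$. This input fixes $y$. Let $F$ be its Jacobian, and take $\zeta=(\theta,0,0)$ with $0\ne\theta\perp\alpha$. Then $F\zeta=\zeta+\varepsilon$, where $\varepsilon=(0,\nu',\nu'/2)$ and $\nu'=-\alpha\times\theta$.

Equation (4) gives $\Gamma(y,F\zeta)F\zeta=F\Gamma(y,\zeta)\zeta$, that is,

$$
\Gamma(y,\varepsilon)\zeta+\Gamma(y,\zeta+\varepsilon)\varepsilon=(F-I)\Gamma(y,\zeta)\zeta .
$$

Take the inner product of the $\nu$-components with $\alpha$. The right side gives zero by (2) and Step 1. The second term on the left is a multiple of $\varepsilon$, so it also gives zero. By (14), the first term gives

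$$
\alpha\cdot(\nu'\times\theta)=|\alpha|^2|\theta|^2\neq0 .
$$

This is a contradiction. $\blacksquare$

### D. Proof of Theorem 3

Let $d\in\mathcal K_T(x)$. Its bias part is zero by Theorem 1. Hence $\partial_dF_w=0$ and $F_wd=F_od$ for every test word. By Lemma 1(b), $\Gamma=\Gamma_0(x,d)$ commutes with all $Z_w$, and therefore with the operators (12).

If $\Gamma$ commutes with a nonzero rank-one operator $\varepsilon f^\top$, then $\Gamma\varepsilon=\lambda\varepsilon$ and $f^\top\Gamma=\lambda f^\top$ for a common scalar $\lambda$. Applying this to (12) gives two scalars:

- $\Gamma$ acts as $\lambda_g$ on attitude errors and on covectors reading $\delta b_g$;
- $\Gamma$ acts as $\lambda_a$ on velocity and position errors and on covectors reading $\delta b_a$.

For $c\ne0$, the nonzero operator $Z_{s_2}$ maps gyroscope bias to position. Thus

$$
\lambda_aZ_{s_2}=\Gamma Z_{s_2}=Z_{s_2}\Gamma=\lambda_gZ_{s_2},
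$$

so $\Gamma$ acts on $\mathcal P$ as a single scalar.

Let $s(\cdot)$ be a smooth local section of $\mathcal S$. By matching, $T_0s$ takes values in the fixed subspace $T_0\mathcal N$. Differentiation along $d$ gives

$$
\Gamma s+\partial_ds\in\mathcal N(x). \tag{15}
$$

The first term is a multiple of $s$, and the second lies in the fixed space $\mathcal P$. Hence $\partial_ds\in\mathcal N(x)\cap\mathcal P=\mathcal S(x)$ for every section $s$. This says that $\mathrm D\mathcal S(x)d=0$. Since the bias part of $d$ is zero, $d\in\ker\mathrm D\chi(x)$. $\blacksquare$

### E. Proof of Corollary 4

Apply the test words to one robot while the others coast. Appendix B shows that an insensitive direction $d$ has no bias part. This gives the bound $6M$, which the body-frame errors attain.

Now let $T$ be matched. Appendix D shows that $\Gamma$ acts as a scalar $\kappa_i$ on the pose errors of robot $i$. Let $\vartheta_i$ be the world-frame attitude part of $d$ for that robot.

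For the translation section $s=(0,0,R_i^\top t)_i$, condition (15) says that $\kappa_it-\vartheta_i\times t$ does not depend on $i$. Taking the inner product with $t$ shows that all $\kappa_i$ agree. As in Appendix D, it follows that $\mathrm D\mathcal S(x)d=0$, where now $\mathcal S=\mathcal N$. Applying $C(\mathcal S)$ to the stacked pose errors attains this bound, by the computation leading to (7).

It remains to find the kernel of $\mathrm D\mathcal S$ on pose directions.

- Differentiating the translation sections shows that all $\vartheta_i$ are equal.
- Differentiating the attitude part $R_i^\top e_3$ of the yaw section shows that their common value is vertical.
- A common yaw motion leaves $\mathcal S$ unchanged, so we may subtract it and assume $\vartheta_i=0$. The remaining conditions are exactly that $e_3\times\delta v_i=0$ for all $i$, and that $e_3\times\delta p_i$ does not depend on $i$.

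The kernel thus consists of common yaw, two common horizontal translations, and each robot's vertical position and velocity. Its dimension is $2M+3$. The least matched rank is therefore $15M-(2M+3)=13M-3$. $\blacksquare$
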